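# A PROX-METHOD COMPUTING THE STABILITY NUMBER OF A PERFECT GRAPH IN RANDOMIZED TIME $O(n^{3.15})$ AND THE LOVÁSZ CAPACITY TO UNIT ACCURACY IN $O(n^{3.65})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a prox-type method with a nearly dimension-independent $O(1/t)$ rate for linear matrix inequalities whose variables each occupy a bounded number of entries and which have a solution with bounded weighted row sums. After a diagonal scaling, which the method itself computes, it approximates the Lovász capacity $\vartheta$ of an $n$-vertex graph within absolute accuracy $\delta\le 1$ in $\widetilde O(n\sqrt\vartheta/\delta)$ steps. For perfect graphs $\widetilde O(n/\delta)$ steps suffice. A step costs logarithmically many matrix products or, with randomization and fast matrix multiplication, $\widetilde O(n^{2.148})$ arithmetic operations on average. In particular, the stability, clique and chromatic numbers of a perfect graph can be found exactly, with high probability, in $O(n^{3.15})$ arithmetic operations.

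**Key words.** Lovász capacity, perfect graph, prox-method, semidefinite programming, variance reduction

**AMS subject classifications.** 90C22, 90C47, 05C17, 05C85

**1. Introduction.** Our starting point is the paper of Nemirovski [13], which introduces a prox-method with rate $O(1/t)$ and applies it to the Lovász capacity $\vartheta=\vartheta(G)$ [12]. For a graph with $n$ vertices and $m$ edges, that method reaches absolute accuracy $\delta$ in $\widetilde O(\vartheta\sqrt m/\delta)$ steps, each dominated by computing matrix exponentials. In the worst case this is $\widetilde O(n^2/\delta)$ steps. Throughout, $\widetilde O$ hides powers of $\ln(n/\delta)$. We count operations of real arithmetic, with unit cost for scalar elementary functions and Gaussian samples.

The experiments in [13] stop when the absolute error drops below 1, and this accuracy has a special meaning. One has
$$\alpha(G)\le\vartheta(G)\le\alpha^*(G),\tag{1.1}$$
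where $\alpha$ is the stability number and $\alpha^*$ is the fractional clique cover number. For perfect graphs the three numbers coincide, so an error below 1 determines $\alpha$ exactly. This is the basis of the polynomial algorithms of Grötschel, Lovász and Schrijver [8].

For perfect graphs, the multiplicative weights method of Chan, Chang and Raman [6] finds $\alpha$ in $O(\alpha^2n^5\ln n)$ operations. The recent algorithm of Ahmadi, Kothari and Tang [1] gives a combinatorial implementation of exponentiated gradient descent. When both the graph and its complement are dense, the interior point method of [9] needs about $n^{2\omega}+n^{4.5}$ operations, where $\omega<2.373$ is the exponent of matrix multiplication. The best worst-case bound we know of in the literature is still that of [13], which becomes $n^{\omega+2+o(1)}$ with fast multiplication.

We reduce the number of steps to $\widetilde O(n\sqrt\vartheta/\delta)$ for all graphs, and to $\widetilde O(n/\delta)$ when $\vartheta=\alpha^*$. We also make the average step cheaper than the known bounds for a single matrix product. For $\delta\le1$, the worst-case estimates are as follows, with the factor $1/\delta$ and logarithms omitted.

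| | steps | operations, ordinary multiplication | operations, fast multiplication | the same, randomized |
|---|---|---|---|---|
| [13] | $n^2$ | $n^5$ | $n^{4.38}$ | |
| this paper, all graphs | $n^{1.5}$ | $n^{4.5}$ | $n^{3.88}$ | $n^{3.65}$ |
| this paper, perfect graphs | $n$ | $n^4$ | $n^{3.38}$ | $n^{3.15}$ |

The table concerns the value of $\vartheta$. Producing a maximum stable set of a perfect graph costs an additional factor $O(\alpha\ln n)$. For sparse graphs, or for very small $\delta$, earlier methods can be faster.

The gain comes from changing the geometry of the edge variables, which is Euclidean in [13]. Consider a perfect graph with a maximum stable set and a minimum partition into cliques. Both the stable set and the cliques can be large. However, *the total size of the cliques, counted once for each vertex of the stable set that they contain, is exactly $n$.* We build a setup whose complexity is governed by a quantity of this kind. Each vertex receives an entropy on its incident edges, weighted by the current diagonal entry of the dual matrix. The dual matrix is in turn rescaled by weights which estimate the clique sizes. Finding these weights is a problem of the same type, and needs only constant accuracy.

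Several ingredients have known prototypes. Weighting one player's distance-generating function by the other player's variable is Sherman's idea [15], extended to spectahedra by Jambulapati and Tian [10]. Our extrapolation follows Chambolle and Pock [5], and our approximate projection resembles the auction algorithm [3]. The existence of the scaling is an instance of entropy splitting [7]. The randomized step combines sketching of matrix exponentials [2], variance reduction [4], and the reduction of exponentiation to inversion [14].

Section 2 describes a class of matrix inequalities and a conceptual method for it. Section 3 implements the steps. Section 4 constructs the scaling and proves the results on graphs.

**2. Sparse matrix inequalities and the conceptual method.**

**2.1. The problem.** For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm, and $|B|$ is the matrix of absolute values of the entries. Constants in $O(\cdot)$ are absolute.

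Let $n\ge3$, and let $C,A_1,\dots,A_M$ be symmetric $n\times n$ matrices such that:

- $\|C\|\le1$;
- every $A_e$ has between one and four nonzero entries;
- for every $i$, at most $2n$ of the $A_e$ have a nonzero $i$-th row (so $M\le2n^2$).

Given a positive vector $s\in\mathbf R^n$, put
$$A(x)=\sum_ex_eA_e,\qquad \lambda_{ie}=\frac{(|A_e|s)_i}{s_i},\qquad \rho_i(x)=\sum_e\lambda_{ie}x_e .$$
We call $\rho_i(x)$ the *load* of row $i$. The system of interest is
$$x\ge0,\qquad C\preceq A(x),\qquad \rho_i(x)\le1\quad(i=1,\dots,n).\tag{P}$$
We want either to conclude that (P) is infeasible or to find $x\ge 0$ that nearly satisfies the matrix inequality. The output need not obey the load bounds.

Since $\lambda_{ie}\ge|(A_e)_{ij}|s_j/s_i$ and $2\xi_i\xi_j\le\xi_i^2s_j/s_i+\xi_j^2s_i/s_j$, we have
$$|(A_e)_{ij}|\le\sqrt{\lambda_{ie}\lambda_{je}},\qquad \xi^T|A_e|\xi\le\sum_i\lambda_{ie}\xi_i^2\quad(\xi\ge0).\tag{2.1}$$
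In particular, for $x\ge0$ the spectral norms of $A(x)$ and $|A(x)|$ are at most $\max_i\rho_i(x)$.

**2.2. Row entropies.** Fix the number of steps $T\ge2$ and put $L=\ln(nT)$. For $x\ge0$ define
$$p_{ie}=\lambda_{ie}x_e,\qquad h_i(x)=\sum_e(p_{ie}\ln p_{ie}-p_{ie}),\qquad q_i(x)=(\sqrt{p_{ie}})_e ,$$
with $0\ln0=0$. Thus $\|q_i(x)\|^2=\rho_i(x)$.

The inequality $\ln z\le z-1$ at $z=\sqrt{p/p'}$ gives
$$p'\ln(p'/p)-p'+p\ge(\sqrt{p'}-\sqrt p)^2.\tag{2.2}$$
Apply (2.2) to all pairs of eigenvalues of $Y',Y\succ0$, and sum with weights equal to the squared inner products of the eigenvectors. This yields
$$\langle Y',\ln Y'-\ln Y\rangle-\operatorname{Tr}Y'+\operatorname{Tr}Y\ge\|Y'^{1/2}-Y^{1/2}\|_F^2.\tag{2.3}$$

The next lemma plays the role that Lipschitz continuity plays in [13].

LEMMA 2.1. *Let $x,x'\ge0$ have all loads at most 4, and put $d_i=\|q_i(x')-q_i(x)\|$. Then $d_i\le3$ and $|h_i(x)|=O(L)$. If a symmetric matrix $B$ satisfies $|B_{ij}|\le b_im_j+b_jm_i$ with $b,m\ge0$, then*
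$$|\langle B,A(x')-A(x)\rangle|+|\langle\operatorname{diag}B,h(x')-h(x)\rangle|\le O(L)\,\|b\|\Big(\sum_im_i^2d_i^2\Big)^{1/2}.\tag{2.4}$$

*Proof.* The vectors $q_i=q_i(x)$ and $q_i'=q_i(x')$ are nonnegative and have norms at most 2, so $d_i^2\le8$.

As a function of $q_i$, the quantity $h_i$ has partial derivatives $4q_{ie}\ln q_{ie}$. On the nonnegative part of the ball of radius 2 this gradient has norm $O(L)$. Indeed, coordinates $q_{ie}\ge1/M$ contribute $O(L^2)$ to its square, and each remaining coordinate contributes $O(1/M)$. Hence $|h_i(x)|=O(L)$ and $|h_i(x')-h_i(x)|\le O(L)d_i$. Since $|B_{ii}|\le2b_im_i$, the Cauchy inequality bounds the second term in (2.4).

For the first term, (2.1) gives
$$|x_e'-x_e|\,|(A_e)_{ij}|\le|q_{ie}'-q_{ie}|\,(q_{je}'+q_{je}).$$
By symmetry in $i,j$, the first term is at most
$$2\sum m_i|q'_{ie}-q_{ie}|\cdot b_j(q'_{je}+q_{je}),$$
where the sum runs over the triples $(e,i,j)$ with $(A_e)_{ij}\ne0$. Each pair $(e,i)$, and each pair $(e,j)$, occurs at most four times. As $\|q_j'+q_j\|\le4$, the Cauchy inequality completes the proof. □

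**2.3. The method.** Let $\kappa=c_0L^2$, where $c_0$ is a sufficiently large absolute constant. We write $X_t=A(x_t)$ and $\psi_t(x)=\langle y_t,h(x)\rangle$.

> *Initialization.* Set $x_{0,e}=(M\max_i\lambda_{ie})^{-1}$, $R_0=0$, $Y_0=\widetilde Y_0=I/n$, and $y_{0,i}=2/n$.
>
> *Step $t=1,\dots,T$.*
>
> A) Put
> $$R_t=tC-\sum_{r=1}^{t-1}X_r-X_{t-1}-\operatorname{Diag}\big(h(x_{t-1})-h(x_0)\big),\qquad Y_t=\tfrac1n\exp(R_t/\kappa).$$
> Obtain a symmetric estimate $\widetilde Y_t$ of $Y_t$ and set $y_{t,i}=(\widetilde Y_t)_{ii}+1/n$. If $\sum_iy_{t,i}>3$, stop and *reject*.
>
> B) Find $x_t>0$ and $c\in\mathbf R^n_+$ such that
> $$\partial_e\psi_t(x_t)=\partial_e\psi_{t-1}(x_{t-1})+\langle\widetilde Y_t,A_e\rangle-\sum_ic_i\lambda_{ie}\quad\text{for all }e,\tag{2.5}$$
> $$\rho_i(x_t)\le4\ \text{ for all }i,\qquad \rho_i(x_t)\ge1\ \text{ whenever }c_i>0.\tag{2.6}$$
>
> *Output.* $\bar x=T^{-1}\big(\sum_{r=1}^{T-1}x_r+x_{T-1}\big)$.

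To describe the accuracy required of the estimates, put
$$V_t=Y_t^{1/2},\qquad v_{t,i}=\sqrt{(Y_t)_{ii}+1/n},\qquad S_t=\sum_{r=1}^t\|V_r-V_{r-1}\|_F^2 .$$
Note that $v_{t,i}$ is a 1-Lipschitz function of the $i$-th row of $V_t$ and bounds the norm of that row. If (P) is feasible, fix a solution $x_*$ in advance and put $X_*=A(x_*)$.

We call a run *regular* if, at every step $t$ reached, there is a vector $\varepsilon_t$ with
$$|(\widetilde Y_t-Y_t)_{ij}|\le\varepsilon_{t,i}v_{t,j}+\varepsilon_{t,j}v_{t,i},\qquad 0\le\varepsilon_{t,i}\le\frac{v_{t,i}}{100},\qquad\sum_{r=1}^t\|\varepsilon_r\|^2\le1+S_t,\tag{2.7}$$
and if, when (P) is feasible,
$$\sum_{r=1}^t\langle Y_r-\widetilde Y_r,X_*-X_{r-1}\rangle\le4L+S_t.\tag{2.8}$$
Exact estimates give a regular run.

In a regular run $0.98v_{t,i}^2\le y_{t,i}\le1.02v_{t,i}^2$. Thus $\operatorname{Tr}Y_t\le2.1$ whenever step $t$ does not reject. By Lemma 2.1, $\|R_{t+1}-R_t\|=O(L)$. Consequently, for large $c_0$, at every step reached we have
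$$\|R_t-R_{t-1}\|\le\kappa/10,\qquad \operatorname{Tr}Y_t\le e^{0.1}\operatorname{Tr}Y_{t-1}\le3.\tag{2.9}$$

PROPOSITION 2.2. *Consider a regular run.*

(i) *If the method does not reject, then $C\preceq A(\bar x)+O(L^3/T)\,I$.*

(ii) *If* (P) *is feasible, the method does not reject.*

*Proof.* (i) By (2.9), $R_T\preceq\kappa\ln(3n)I$. Also $T(C-A(\bar x))-R_T$ is a diagonal matrix of norm $O(L)$.

(ii) We show that if steps $1,\dots,N$ are completed, then $\operatorname{Tr}Y_N\le1.2$. By (2.9) this gives $\sum_iy_{N+1,i}\le1.02(1+1.2e^{0.1})<3$, so the next step does not reject. The case $N=0$ is clear. For $N\ge1$ put
$$\Delta_t=h(x_t)-h(x_{t-1}),\qquad d_{t,i}=\|q_i(x_t)-q_i(x_{t-1})\|,$$
$$K=\sum_{t=1}^N\sum_iy_{t-1,i}d_{t,i}^2,\qquad S=S_N.$$
Sums over $t$ run from 1 to $N$ unless indicated otherwise.

$1^0$. *The matrix variable.* Let $F_t=X_t-X_{t-1}+\operatorname{Diag}\Delta_t$ and $F_0=0$. Then
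$$R_t-R_{t-1}=C-X_t-\operatorname{Diag}\Delta_t+F_t-F_{t-1}.$$
By (2.3),
$$\kappa(\operatorname{Tr}Y_t-\operatorname{Tr}Y_{t-1})+\kappa\|V_t-V_{t-1}\|_F^2\le\langle Y_t,R_t-R_{t-1}\rangle .$$
Sum over $t$, using $C\preceq X_*$ and $\langle Y_N,F_N\rangle=O(L)$:
$$\begin{aligned}\kappa(\operatorname{Tr}Y_N-1)+\kappa S\le{}&O(L)+\sum_t\langle Y_t,X_*-X_t\rangle-\sum_t\langle\operatorname{diag}Y_t,\Delta_t\rangle\\&-\sum_{t<N}\langle Y_{t+1}-Y_t,F_t\rangle.\end{aligned}\tag{2.10}$$

$2^0$. *The vector variable.* Let $D_t(x',x)=\psi_t(x')-\psi_t(x)-\langle\nabla\psi_t(x),x'-x\rangle\ge0$. Expanding both sides verifies that
$$\begin{aligned}D_{t-1}(x_*,x_{t-1})-D_t(x_*,x_t)={}&\langle y_t-y_{t-1},h(x_t)-h(x_*)\rangle+D_{t-1}(x_t,x_{t-1})\\&+\langle\nabla\psi_t(x_t)-\nabla\psi_{t-1}(x_{t-1}),x_*-x_t\rangle .\end{aligned}$$
By (2.2), the second term on the right is at least $\sum_iy_{t-1,i}d_{t,i}^2$. By (2.5) and (2.6), the third equals
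$$\langle\widetilde Y_t,X_*-X_t\rangle+\sum_ic_i\big(\rho_i(x_t)-\rho_i(x_*)\big)\ \ge\ \langle\widetilde Y_t,X_*-X_t\rangle.$$
The loads of $x_*$ and $x_0$ are at most 1, and $x_*\le Mx_0$. Hence $D_0(x_*,x_0)=O(L)$. Sum the identity over $t$ and sum its first term by parts. The boundary terms are $O(L)$, so
$$\sum_t\langle\widetilde Y_t,X_*-X_t\rangle\le O(L)-K+\sum_t\langle y_{t-1},\Delta_t\rangle.\tag{2.11}$$

$3^0$. *Cancellation.* The constant $1/n$ in $y_{t-1}$ contributes to (2.11) a telescoping sum of size $O(L)$. Combining (2.8), (2.10) and (2.11), we get
$$\kappa(\operatorname{Tr}Y_N-1)+\kappa S+K\le O(L)+S+\Sigma,\tag{2.12}$$
where
$$\Sigma=\sum_t\langle\widetilde Y_t-Y_t,X_t-X_{t-1}\rangle+\sum_t\langle\operatorname{diag}(\widetilde Y_{t-1}-Y_t),\Delta_t\rangle-\sum_{t<N}\langle Y_{t+1}-Y_t,F_t\rangle.$$

Let $b_{t,i}$ be the norm of the $i$-th row of $V_t-V_{t-1}$, and set $b_{N+1}=0$, $\varepsilon_0=0$. Put $m_{t,i}=v_{t-1,i}+b_{t,i}+b_{t+1,i}$. Then $v_{r,i}\le m_{t,i}$ for $r\in\{t-1,t,t+1\}$, $r\le N$.

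The terms of $\Sigma$ with index $t$ are sums of expressions of the form estimated in (2.4), with $x=x_{t-1}$ and $x'=x_t$. The matrices $B$ that occur are:

- $\widetilde Y_r-Y_r$ for $r=t-1,t$, which satisfy the hypothesis of Lemma 2.1 with $b=\varepsilon_r$, $m=m_t$;
- $Y_r-Y_{r-1}=(V_r-V_{r-1})V_r+V_{r-1}(V_r-V_{r-1})$ for $r=t,t+1$, $r\le N$, which satisfy it with $b=b_r$, $m=m_t$.

Since $d_{t,i}\le3$ and $v_{t-1,i}^2\le y_{t-1,i}/0.98$, we have $\sum_{t,i}m_{t,i}^2d_{t,i}^2=O(K+S)$. Lemma 2.1, (2.7) and the Cauchy inequality now give
$$|\Sigma|\le O(L)\sqrt{(1+S)(K+S)}\le K+O(L^2)(1+S).$$
None of these constants depends on $c_0$. For large $c_0$, (2.12) therefore yields $\operatorname{Tr}Y_N-1\le O(1)/c_0\le0.2$. □

**3. Implementing the steps.**

**3.1. Part B.** The gap between the thresholds 1 and 4 in (2.6) makes an exact projection unnecessary.

LEMMA 3.1. *If* (2.7) *holds, a solution of* (2.5), (2.6) *exists and can be found in $O(n^2L)$ operations.*

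*Proof.* Write $y=y_t$, $y^-=y_{t-1}$ and $w_e=\sum_iy_i\lambda_{ie}$. Omitting terms with $\lambda_{ie}=0$, equation (2.5) reads
$$\sum_iy_i\lambda_{ie}\ln(\lambda_{ie}x_e)=g_e-\sum_ic_i\lambda_{ie},\tag{3.1}$$
where $g_e=\partial_e\psi_{t-1}(x_{t-1})+\langle\widetilde Y_t,A_e\rangle$. It defines $x_e=x_e(c)$ explicitly, and
$$\frac{\partial\ln x_e}{\partial c_i}=-\frac{\lambda_{ie}}{w_e}\in\Big[-\frac{n}{0.98},\,0\Big].$$
The function $\Psi(c)=\sum_ew_ex_e(c)+2\sum_ic_i$ is nonnegative on $\mathbf R^n_+$, and $\partial_i\Psi=2-\rho_i(x(c))$.

We keep all $c_i$ multiples of $1/(5n)$. Start from the smallest such values with $c_i\ge2y_i^-+(2+\ln M)y_i$. The previous loads are at most 4, and $|(\widetilde Y_t)_{ij}|\le2\sqrt{y_iy_j}$. So (2.1) gives $g_e\le2\sum_i\lambda_{ie}(y_i^-+y_i)$. With $\pi_i=y_i\lambda_{ie}/w_e$, equation (3.1) and Jensen's inequality imply
$$-\ln M\ge\sum_i\pi_i\ln(\lambda_{ie}x_e)=\ln(w_ex_e)-\sum_i\pi_i\ln(y_i/\pi_i)\ge\ln(w_ex_e)-\ln3 .$$
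Thus initially $\Psi=O(L)$.

While (2.6) fails for some $i$, change $c_i$ by $1/(5n)$: increase it if $\rho_i>4$, and decrease it if $\rho_i<1$ and $c_i>0$. During the move $\rho_i$ changes by a factor less than $4/3$, so it stays above 3 in the first case and below $4/3$ in the second. Either way $\Psi$ drops by at least $2/(15n)$. Hence there are $O(nL)$ moves. A move changes at most $2n$ variables, each entering at most four loads, and so costs $O(n)$ operations. □

**3.2. Part A, deterministic version.** We have $\|R_t\|=O(TL)$ and $R_t/\kappa\preceq\ln(3n)I$. Therefore, for a suitable $j=O(L)$, the matrix $n^{-1}(I+2^{-j}R_t/\kappa)^{2^j}$ is within $(nT)^{-10}$ of $Y_t$. It is computed by $j$ squarings. With this estimate and $\varepsilon_{t,i}=(nT)^{-5}$, the run is regular. The same procedure computes $V_t$, and reaches any prescribed accuracy $(nT)^{-O(1)}$.

**3.3. Part A, randomized version.** Conditions (2.7) and (2.8) tolerate errors proportional to the movement of $V_t$. We use this to compute a full exponential only once every $k$ steps.

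Put $H_t=(1+\ln(3n))I-R_t/\kappa$. By (2.9), $H_t\succeq I$, and $V_t=\sqrt{3e}\,\exp(-H_t/2)$. For a step $t$, let $o=k\lfloor(t-1)/k\rfloor$ be its *reference step*. At each reference step we compute $Y_o$ and $V_o$ as in Section 3.2, together with $P=(H_o+kI)^{-1}$.

LEMMA 3.2. *An operator within any prescribed distance $(nT)^{-O(1)}$ of $V_t$ can be applied to a block of vectors by $\sqrt k\,L^{O(1)}$ multiplications of such a block by $H_t$ and $P$.*

*Proof.* By (2.9), $\|H_t-H_o\|\le k$, whence
$$H_t\preceq H_o+kI\preceq(2k+1)H_t.$$
Chebyshev iteration preconditioned by $P$ therefore applies $H_t^{-1}$ with operator error $\nu$ in $O(\sqrt k\ln(1/\nu))$ iterations.

Let $f(z)=e^{-1/(2z)}$ and $f(0)=0$, so that $V_t=\sqrt{3e}f(H_t^{-1})$. Cauchy's estimate on the disc with center $z$ and radius $z/2$ gives
$$|f^{(j)}(z)|\le j!\,(2/z)^je^{-1/(3z)}\le(3j^2)^j .$$
By Jackson's theorem, for $d\ge2j$ some polynomial of degree $d$ approximates $f$ on $[0,1]$ within $(O(j^2)/d)^j$. Chebyshev interpolation loses only a factor $O(\ln d)$. Thus $j=O(L)$ and $d=O(L^2)$ give the required accuracy. The coefficients of this polynomial are at most $e^{O(L^2)}$, so $\ln(1/\nu)=O(L^2)$ suffices. □

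The estimate at step $t$ is built in two stages with independent randomness.

1) Apply $V_t$ to $O(L)$ standard Gaussian vectors, average the squares of the $i$-th coordinates, and add $1/n$. With probability at least $1-(nT)^{-10}$, every resulting number $z_i$ is within a factor 2 of $v_{t,i}^2$. Let $\Pi$ be the diagonal 0/1 matrix with $\Pi_{ii}=1$ exactly when $v_{o,i}^2\le8z_i$. Put $U=\Pi V_o$.

2) Draw an $n\times\ell$ standard Gaussian matrix $\Gamma$, where $\ell=\lceil c_1k^2L\rceil$ and $c_1$ is a large absolute constant. Put
$$\widetilde Y_t=\Pi Y_o\Pi+\frac1\ell\Big[(V_t\Gamma)(V_t\Gamma)^T-(U\Gamma)(U\Gamma)^T\Big].\tag{3.2}$$

LEMMA 3.3. *With these estimates the run is regular with probability at least $1-(nT)^{-2}$.*

*Proof.* We follow the run until stage 1 or (2.7) first fails, so that (2.9) is available. At first we treat the matrices in (3.2) as exact.

Let $\beta_{t,i}$ be the norm of the $i$-th row of $V_t-U$. If $\Pi_{ii}=1$, then $v_{o,i}\le5v_{t,i}$. If $\Pi_{ii}=0$, then $v_{o,i}\ge1.5v_{t,i}$, so the $i$-th row of $V_t-V_o$ has norm at least $v_{t,i}/2\ge\beta_{t,i}/2$. (Both bounds leave room for the error in the computed $v_{o,i}$.) Hence the $i$-th row of $U$ has norm at most $5v_{t,i}$, and
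$$\beta_{t,i}\le6v_{t,i},\qquad\|\beta_t\|^2\le4\|V_t-V_o\|_F^2\le4k\sum_{r=o+1}^t\|V_r-V_{r-1}\|_F^2.$$
Summing over the steps,
$$\sum_{r=1}^t\|\beta_r\|^2\le4k^2S_t.\tag{3.3}$$

Condition on the past and on stage 1. Since $UU^T=\Pi Y_o\Pi$, the estimate (3.2) is unbiased. Denote the rows of $V_t$ and $U$ by $V^i$ and $U^i$. A column $g$ of $\Gamma$ contributes to entry $(i,j)$ of the bracket in (3.2) the quantity
$$\langle V^i-U^i,g\rangle\langle V^j,g\rangle+\langle U^i,g\rangle\langle V^j-U^j,g\rangle.$$
Its subexponential norm is $O(\beta_{t,i}v_{t,j}+\beta_{t,j}v_{t,i})$. By Bernstein's inequality [16, Sections 2.7–2.8], with probability at least $1-(nT)^{-10}$ the entrywise bound in (2.7) holds with $\varepsilon_t=O(\sqrt{L/\ell})\beta_t$. For large $c_1$ we get $\varepsilon_{t,i}\le v_{t,i}/200$ and, by (3.3), $\sum_{r\le t}\|\varepsilon_r\|^2\le S_t/2$.

Next, $|X_*-X_{t-1}|$ has spectral norm at most 5, and $\|v_t\|\le2$. Thus
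$$\zeta_t=\langle Y_t-\widetilde Y_t,X_*-X_{t-1}\rangle$$
is an average of $\ell$ independent centered variables of subexponential norm $O(\|\beta_t\|)=O(1)$. It follows that, conditionally, $\mathbf E\,e^{\zeta_t}\le\exp(c_2\|\beta_t\|^2/\ell)$ for an absolute constant $c_2$. So
$$\exp\sum_{r\le t}\big(\zeta_r-c_2\|\beta_r\|^2/\ell\big)$$
is a nonnegative supermartingale. With probability at least $1-e^{-3L}$ it never exceeds $e^{3L}$. By (3.3), for large $c_1$ we then have $\sum_{r\le t}\zeta_r\le3L+S_t$ for all $t$.

Finally, outside an event of probability $(nT)^{-10}$ per step, $\|\Gamma\|^2/\ell\le(nT)^{O(1)}$. Lemma 3.2 then evaluates (3.2) within $(nT)^{-10}$. This error is absorbed by adding $(nT)^{-5}$ to each $\varepsilon_{t,i}$, and it changes the sum in (2.8) by less than 1. A union bound completes the proof. □

We use two bounds of Le Gall and Urrutia [11, Table 3]. Square matrices of order $n$ can be multiplied in $O(n^{2.373})$ operations; the same bound then holds for inverting a positive definite matrix. A product with dimensions $n,n,\lceil n^{0.45}\rceil$, in any order, takes $O(n^{2.025})$ operations.

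Take $k=\lceil n^{0.225}\rceil$, so that $\ell=O(n^{0.45}L)$. For $T\ge n$ the average cost of a step is, up to powers of $L$,
$$n^{2.373}/k+\sqrt k\,n^{2.025}+n^2=O(n^{2.148}).$$
We have proved the following.

THEOREM 3.4. *Let the data satisfy the assumptions of Section 2.1, and let $T\ge n$. In at most $T$ steps the method either correctly reports that* (P) *is infeasible, or returns $\bar x\ge0$ with*
$$C\preceq A(\bar x)+O\!\left(\frac{\ln^3(nT)}{T}\right)I.$$
*In the deterministic version a step costs $O(L)$ products of $n\times n$ matrices and $O(n^2L)$ other operations. The randomized version succeeds with probability at least $1-(nT)^{-2}$ and uses $Tn^{2.148}L^{O(1)}$ operations in total.*

A randomized run that exceeds this budget is aborted and counted as a failure.

**4. Lovász capacity and perfect graphs.**

**4.1. Preliminaries.** Let $G$ be a graph on $\{1,\dots,n\}$, with $n\ge3$ and at least one edge; the other cases are trivial. Let $\bar G$ be its complement and $J=\mathbf 1\mathbf 1^T$. Denote by $\mathcal L(G)$ the space of symmetric matrices with zero diagonal that are supported on the edges of $G$. The *theta body* is the convex compact set
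$$\mathrm{TH}(G)=\{z:\ \exists W\succeq zz^T,\ \operatorname{diag}W=z,\ W_{ij}=0\text{ on the edges of }G\}\subset[0,1]^n.$$
It contains the indicator vectors of all stable sets. Two standard descriptions of the capacity [8, Section 9.3] are
$$\vartheta(G)=\max_{z\in\mathrm{TH}(G)}\mathbf 1^Tz=\min\{\tau>0:\ I+X\succeq J/\tau\text{ for some }X\in\mathcal L(G)\}.\tag{4.1}$$

If $z\in\mathrm{TH}(G)$ and $b\in\mathrm{TH}(\bar G)$ have matrices $W$ and $W'$, then $z^Tb=\langle W,W'\rangle\ge(z^Tb)^2$. Hence
$$z^Tb\le1.\tag{4.2}$$
For a set $Q$ of vertices,  we write $z(Q)=\sum_{i\in Q}z_i$.

**4.2. The scaling.**

LEMMA 4.1. *Let $1\le k\le n$ and $k'=n/k$. In $O(n\ln^3n)$ steps of the method one can find a set $Q$ of vertices, with complement $Q^c$, such that*
$$z(Q)\le16k\quad\forall z\in\mathrm{TH}(G),\qquad b(Q^c)\le16k'\quad\forall b\in\mathrm{TH}(\bar G).$$

*Proof.* Consider the following system in $u\ge0$, $X\in\mathcal L(G)$ and $X'\in\mathcal L(\bar G)$:
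$$\begin{bmatrix}1&u^T/\sqrt k\\u/\sqrt k&I+X\end{bmatrix}\succeq0,\qquad\begin{bmatrix}1&(\mathbf 1-u)^T/\sqrt{k'}\\(\mathbf 1-u)/\sqrt{k'}&I+X'\end{bmatrix}\succeq0.\tag{4.3}$$

We first show that it has a solution with $u\in\{0,1\}^n$. The set $\mathrm{TH}(\bar G)$ contains $\mathbf 1/n$, so $\sum_i\ln b_i$ attains its maximum on it at some $b^*>0$. The optimality condition is
$$\sum_ib_i/b_i^*\le n\qquad\forall b\in\mathrm{TH}(\bar G).$$
Let $Q_*=\{i:b_i^*\ge1/k\}$. The optimality condition gives $b(Q_*^c)\le k'$ on $\mathrm{TH}(\bar G)$, and (4.2) gives $z(Q_*)\le k$ on $\mathrm{TH}(G)$. Thus the subgraph of $G$ induced by $Q_*$ has capacity at most $k$, and the subgraph of $\bar G$ induced by $Q_*^c$ has capacity at most $k'$. Extend their matrices from (4.1) by zeros. This solves (4.3) with $u=\mathbf 1_{Q_*}$, and positive semidefiniteness implies $|X_{ij}|,|X'_{ij}|\le1$.

Let $x$ consist of the entries of $u/n$ and the positive and negative parts of the free entries of $X/n$ and $X'/n$. The direct sum of the matrices in (4.3) has the form $n(A(x)-C)$ and order $2n+2$. Here $\|C\|\le(1+\sqrt n)/n\le1$, and each variable occupies at most four entries. With $s=\mathbf 1$, the solution just built has all loads at most 1. So we have a feasible instance of (P).

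By Theorem 3.4, $O(n\ln^3n)$ steps produce $u,X,X'$ for which both matrices in (4.3) are $\succeq-I$. Taking Schur complements,
$$2I+X\succeq\frac{uu^T}{2k},\qquad 2I+X'\succeq\frac{(\mathbf 1-u)(\mathbf 1-u)^T}{2k'}.$$
Put $Q=\{i:u_i\ge1/2\}$, and let $z\in\mathrm{TH}(G)$ have matrix $W$. Restrict the first inequality to $Q\times Q$ and take its inner product with the restriction of $W$. The result is $2z(Q)\ge z(Q)^2/(8k)$, that is, $z(Q)\le16k$. The bound for $Q^c$ follows in the same way from the second inequality. □

PROPOSITION 4.2. *In $\widetilde O(n)$ steps one can find a vector $a>0$ such that*
$$a^Tb\le1\quad\forall b\in\mathrm{TH}(\bar G),\qquad\sum_i\frac{z_i}{a_i}\le D:=512n(2+\log_2n)^2\quad\forall z\in\mathrm{TH}(G).\tag{4.4}$$
*Moreover, $a_i\le1$ for all $i$, and $\mathbf 1^Ta\le\vartheta(G)$.*

*Proof.* Let $r=\lfloor\log_2n\rfloor$. For $j=0,\dots,r$ let $Q_j$ be the set given by Lemma 4.1 with $k=2^j$, and let $Q_{r+1}$ be the whole vertex set. The sets $B_j=Q_j\setminus\bigcup_{l<j}Q_l$, $0\le j\le r+1$, partition the vertices. They satisfy
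$$z(B_j)\le16\cdot2^j,\qquad b(B_j)\le32n/2^j.$$
The first bound for $j=r+1$ and the second for $j=0$ are trivial, and the others come from Lemma 4.1. Setting
$$a_i=\frac{2^j}{32n(r+2)}\qquad(i\in B_j)$$
gives (4.4).

The set $\mathrm{TH}(\bar G)$ contains the coordinate vectors. It also contains $\mathbf 1/\vartheta$, with matrix $(I+X)/\vartheta$ for an optimal $X$ in (4.1). Substituting these points in (4.4) proves the last two claims. □

**4.3. Computing the capacity.**

THEOREM 4.3. *Let $G$ be any graph on $n$ vertices, and let $0<\delta\le1$.*

(i) *A number $\theta$ with $\vartheta(G)\le\theta\le\vartheta(G)+\delta$ can be found in $\widetilde O(n\sqrt{\vartheta(G)}/\delta)$ steps.*

(ii) *A number $\theta$ with $\vartheta(G)\le\theta\le\alpha^*(G)+\delta$ can be found in $\widetilde O(n/\delta)$ steps.*

*In the deterministic version each step costs $\widetilde O(1)$ products of $n\times n$ matrices. The randomized version succeeds with probability $1-O(n^{-3})$, and its operation count is $\widetilde O(n^{2.148})$ times the stated bound on the number of steps.*

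*Proof.* Compute $a$ by Proposition 4.2. For $\tau\ge1$ we build a test with two properties:

- if it accepts, then $\vartheta\le\tau+\delta/2$;
- it accepts whenever $\tau\ge\tau_*$, where $\tau_*=\vartheta$ in case (i) and $\tau_*=\alpha^*$ in case (ii).

If $\mathbf 1^Ta>\tau$, the test rejects at once; in that case $\tau<\vartheta\le\tau_*$. Otherwise put $\gamma=\sqrt\tau$ in case (i) and $\gamma=1$ in case (ii), and set
$$s_i=\sqrt{a_i},\qquad C=\gamma^{-1}\big(ss^T/\tau-\operatorname{Diag}a\big).$$
Both matrices in the parentheses lie between $0$ and $I$, so $\|C\|\le1$. Associate with every edge $ij$ two matrices $A_e$, having $+1$ and $-1$ respectively in positions $(i,j)$ and $(j,i)$. The test runs the method on this instance and accepts if the method does not reject.

*Acceptance for $\tau\ge\tau_*$.* It suffices to find $X\in\mathcal L(G)$ with
$$I+X\succeq J/\tau,\qquad\sum_j|X_{ij}|a_j\le\gamma\quad\text{for all }i.\tag{4.5}$$
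Indeed, the positive and negative parts of $\gamma^{-1}s_is_jX_{ij}$ then solve (P).

In case (i), take an optimal $X$ in (4.1), and let $f$ be the $i$-th column of $Z=I+X$. Since $Z\succeq0$ and $Z_{ii}=1$, we have $Z\succeq ff^T$. The matrix $\operatorname{Diag}(f)\,Z\,\operatorname{Diag}(f)$ therefore shows that $(f_j^2)_j\in\mathrm{TH}(\bar G)$. By (4.4),
$$\sum_j|X_{ij}|a_j\le\Big(\sum_ja_j\Big)^{1/2}\Big(\sum_ja_jf_j^2\Big)^{1/2}\le\sqrt\tau .$$

In case (ii), take weights $\mu_K\ge0$ on the cliques $K$ of $G$ with $\sum_K\mu_K=\alpha^*$ and $\sum_{K\ni i}\mu_K=1$ for every $i$. Equality can be assumed because subsets of cliques are cliques. Define $X\in\mathcal L(G)$ by
$$I+X=\sum_K\mu_K\mathbf 1_K\mathbf 1_K^T.$$
For every $\xi$,
$$(\mathbf 1^T\xi)^2=\Big(\sum_K\mu_K\,\xi(K)\Big)^2\le\alpha^*\,\xi^T(I+X)\xi,$$
which is the first condition in (4.5). Since $\mathbf 1_K\in\mathrm{TH}(\bar G)$, (4.4) gives the second:
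$$\sum_j|X_{ij}|a_j\le\sum_{K\ni i}\mu_K\,a(K)\le1.$$

*Meaning of acceptance.* The method returns $\bar x$ with $C\preceq A(\bar x)+\eta I$, where $\eta=O(L^3/T)$. Undoing the scaling, we obtain $X\in\mathcal L(G)$ with
$$J/\tau-I\preceq X+\gamma\eta\operatorname{Diag}(1/a_1,\dots,1/a_n).$$
Take the inner product with the matrix $W$ of an optimal $z$ in (4.1). As $\langle J,W\rangle\ge\vartheta^2$, (4.4) gives
$$\vartheta^2/\tau-\vartheta\le\gamma\eta D.$$
If $\vartheta>\tau$, the left side is at least $\vartheta-\tau$. Hence a suitable $T=\widetilde O(\gamma n/\delta)$, which we take to be at least $n/\delta$, guarantees $\vartheta\le\tau+\delta/2$.

*The search.* Test $\tau=1,2,4,\dots$ until a value is accepted; all these values are at most $2\tau_*$. If $\tau=1$ is accepted, return $1+\delta/2$. Otherwise bisect, maintaining a rejected value $\tau_-$ and an accepted value $\tau_+$, until $\tau_+-\tau_-\le\delta/2$. Since $\tau_-<\tau_*$, the number $\theta=\tau_++\delta/2$ lies in $[\vartheta,\tau_*+\delta]$.

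There are $O(\ln(n/\delta))$ tests. Theorem 3.4 and a union bound give the stated cost and probability. □

**4.4. Perfect graphs.** We use two classical facts [8, Chapter 9]: complements and induced subgraphs of perfect graphs are perfect, and (1.1) holds with equality for perfect graphs.

COROLLARY 4.4. *The stability number, clique number, chromatic number and clique cover number of a perfect graph on $n$ vertices can be computed exactly*

(i) *deterministically, at the cost of $\widetilde O(n)$ products of $n\times n$ matrices;*

(ii) *with probability $1-O(1/n)$, in $O(n^{3.15})$ arithmetic operations.*

*In either version, a maximum stable set can be found at $O(\alpha(G)\ln n)$ times this cost.*

*Proof.* Theorem 4.3(ii) with $\delta=1/2$ gives $\alpha(G)=\lfloor\theta\rfloor$, which is also the clique cover number. Applied to $\bar G$, it gives the clique number, which is also the chromatic number.

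To find a maximum stable set we use the usual self-reduction. Locate by bisection the smallest $j$ such that the subgraph induced by $\{1,\dots,j\}$ has stability number $\alpha(G)$. Vertex $j$ belongs to every maximum stable set of that subgraph. Select $j$, and repeat on its non-neighbours among $1,\dots,j-1$. There are $\alpha(G)$ rounds of $O(\ln n)$ calls. Padding each subgraph to $n$ vertices with isolated vertices preserves perfection and keeps the failure probability of each call at $O(n^{-3})$. □
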